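# On the Inverse Problem for the Asymptotic Distribution of the Minimum Empirical Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

When several hypotheses minimize the expected risk, the minimum empirical risk (MER) has a non-normal limit law at the $\sqrt n$ scale. So, in general, does the difference of MERs that is used to compare two models. We ask which problems share a limit law, and give a complete answer when there are finitely many minimizers. The limits are then continuous piecewise affine functions of a Gaussian vector. We prove that two such functions have the same distribution if and only if they are scissors congruent under the orthogonal group. Consequently, the null law of the comparison statistic determines its joint limit with the plug-in standard error. This law is normal exactly when the convex hulls of the two sets of minimizing losses are translates. The limit law of a single MER determines the dimension and all intrinsic volumes of the hull. To determine the hull of $m$ minimizers itself, $m$ nested sample sizes suffice and order $m$ are necessary. With a continuum of minimizers, all sample sizes together may not suffice.

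## 1. Introduction

Empirical risk minimization fits a model by solving

$$\inf_{x\in\mathcal X}\frac1n\sum_{i=1}^n l(x,Z_i),$$

where $l$ is a loss and $Z_1,\dots,Z_n$ are data. The value of this problem, the minimum empirical risk (MER), is the usual summary of fit. Two models are compared through the difference of their MERs.

The forward problem, of finding the limit laws of these statistics, is well understood. Vuong (1989) obtained a normal limit for the difference when each model has one risk minimizer. Shapiro (1991) showed that, with several minimizers, the limit of the MER is the minimum of a Gaussian process over them. Westerhout et al. (2024) extended this result to discontinuous losses and arbitrary hypothesis spaces; see also Nguyen et al. (2026). They also identified the null limit of the difference, as a difference of two Gaussian infima, and gave sufficient conditions for a normal limit of the MER and for normal confidence intervals.

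We study the inverse problem: when do two problems have the same limit law, and what else must they then share? For example, can a non-linear difference of Gaussian minima happen to be normal? Can two comparisons with the same null law behave differently after Studentization?

The closest literature concerns recovering a normal vector from the law of its minimum. Basu & Ghosh (1978) solved the bivariate case. Dai & Mukherjea (2001) treated a common correlation, and Davis (2007) treated three negatively correlated variables; see the survey of Mukherjea (2010). Recently, Mulgund (2026, Prop. C.2) identified the identity covariance among all covariance matrices of the same size, including singular ones. These results assert uniqueness in particular cases. We instead describe all coincidences, in every dimension, with no condition on the covariance, and for differences of minima as well as minima.

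Two other lines of work are related. Sudakov (1979) showed that the mean of a Gaussian supremum gives the first intrinsic volume of its index set. We show that, for polytopes, its law gives all of them. Kivva et al. (2022) studied the identification of piecewise affine images of Gaussian mixtures under a weak injectivity assumption. Our functions map $\mathbb R^d$ to $\mathbb R$, and we assume no injectivity.

Our proof uses signed decompositions into orthoschemes. These are classical (Hadwiger, 1957) and remain in use in valuation theory (Baumbach et al., 2025; Lotz, 2026). Miwa et al. (2003) used them to compute orthant probabilities. We derive the version that we need from Heaviside relations of the type studied by Varchenko & Gelfand (1987). The step that makes the decomposition a complete invariant is a linear independence theorem for the laws of the pieces.

Our contributions are the following.

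1. We give a unique normal form for the law of any continuous piecewise affine function of a Gaussian vector. Two such laws agree exactly when a finite deterministic identity holds (Theorems 4.2 and 4.3).
2. We show that the null law of the comparison statistic determines its joint limit with the standard error, and we characterize when this law is normal (Theorem 5.2).
3. We show that the number of nested sample sizes needed to identify $m$ minimizers is of exact order $m$ (Theorem 6.1).
4. We show that these conclusions can fail for a continuum of minimizers (Proposition 7.1).

Proofs are in Appendix A.

## 2. Formal problem setup

Let $Z,Z_1,Z_2,\dots$ be independent and identically distributed. Let $\mathcal X_0,\mathcal X_1$ be non-empty hypothesis spaces. For $x\in\mathcal X_0\cup\mathcal X_1$, write

$$\hat f_n(x)=\frac1n\sum_{i=1}^n l(x,Z_i),\qquad f(x)=\mathbb E\,l(x,Z).$$

For $r\in\{0,1\}$, let $\hat\psi_{r,n}=\inf_{\mathcal X_r}\hat f_n$ and $\psi_r^*=\inf_{\mathcal X_r}f$. Let $\mathcal S_r$ and $\mathcal S_r^\epsilon$ be the sets of minimizers and $\epsilon$-minimizers of $f$ on $\mathcal X_r$. The comparison statistic is

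$$T_n=\sqrt n\,(\hat\psi_{1,n}-\hat\psi_{0,n}).$$

The centered MER $\sqrt n(\hat\psi_{1,n}-\psi_1^*)$ is the special case in which $\mathcal X_0$ is one hypothesis with constant loss $\psi_1^*$.

Choose $\hat x_{r,n}\in\mathcal X_r$ with $\hat f_n(\hat x_{r,n})\le\hat\psi_{r,n}+1/n$. The plug-in variance $\hat\sigma_n^2$ is the sample variance of $l(\hat x_{1,n},Z_i)-l(\hat x_{0,n},Z_i)$, $i\le n$. Vuong's test refers $T_n/\hat\sigma_n$ to the standard normal law.

We use two assumptions.

**A1** The loss is bounded, the class $\{l(x,\cdot):x\in\mathcal X_0\cup\mathcal X_1\}$ is Donsker, and $\psi_0^*=\psi_1^*=\psi^*$.

**A2** For each $r$, there is a finite non-empty $\mathcal M_r\subseteq\mathcal S_r$ such that

$$\lim_{\epsilon\searrow0}\ \sup_{x\in\mathcal S_r^\epsilon}\ \min_{y\in\mathcal M_r}\|l(x,Z)-l(y,Z)\|_2=0.$$

A2 concerns loss functions, so it allows a continuum of parameters that represent the same predictor.

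Choose vectors $a_y\in\mathbb R^d$, for $y\in\mathcal M_0\cup\mathcal M_1$, with $\langle a_y,a_{y'}\rangle=\operatorname{Cov}(l(y,Z),l(y',Z))$. The *minimizer polytopes* are

$$K_r=\operatorname{conv}\{a_y:y\in\mathcal M_r\}.$$

The pair $(K_0,K_1)$ is defined up to a common orthogonal map. When comparing two problems, we pad with zeros so that $d$ is the same for both.

Every pair of polytopes occurs. It suffices to take

$$\mathcal X_r=K_r,\qquad l(x,z)=\langle x,z\rangle,\qquad Z\text{ uniform on }\{-1,1\}^d,\tag{1}$$

and then restrict each $\mathcal X_r$ to its vertices, so that A2 holds.

## 3. Technical preliminaries

**Notation** We write $G$ for a standard normal vector in $\mathbb R^d$ and $|\cdot|$ for the Euclidean norm. We write $B$ and $W$ for standard Brownian motions in $\mathbb R$ and $\mathbb R^d$. Weak convergence $\rightsquigarrow$ and the symbol $o_{\mathbb P^*}$ are as in van der Vaart & Wellner (2023). For a compact convex set $K$, put

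$$\phi_K(g)=\min_{a\in K}\langle a,g\rangle.$$

Two such sets are *congruent* if an orthogonal map takes one onto the other.

**Piecewise affine functions** A function $\phi:\mathbb R^d\to\mathbb R$ is *piecewise affine* (PA) if it is a difference of two minima of finitely many affine functions. PA functions are thus continuous. They form a vector space that contains every function computed by a finite ReLU network. A map into $\mathbb R^k$ is PA if its coordinates are.

**Scissors congruence** PA functions $\phi,\tilde\phi$ are *scissors congruent* if there are $N\ge0$, PA functions $\gamma_1,\dots,\gamma_N$ and orthogonal matrices $U_1,\dots,U_N$ such that, for every $g\in\mathbb R^d$,

$$\{\phi(g),\gamma_1(U_1g),\dots,\gamma_N(U_Ng)\}=\{\tilde\phi(g),\gamma_1(g),\dots,\gamma_N(g)\}\tag{2}$$

as multisets. In words, the graph of $\phi$ and rotated copies of some auxiliary graphs can be cut up and regrouped into the graph of $\tilde\phi$ and the original auxiliary graphs.

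**Words and orthoschemes** A *word* is a finite sequence $w=((b_1,v_1),\dots,(b_k,v_k))$ with $b_j\in\mathbb R$ and times $0\le v_1<\dots<v_k$. Put

$$S_w(t)=\mathbb P\big(b_j+B(v_j)>t\text{ for all }j\big),$$

with $S_\emptyset=1$. For $k\geq1$, an *orthoscheme* with word $w$ is a set of affine functions $g\mapsto b_j+\langle a_j,g\rangle$, $j\le k$, such that $\langle a_i,a_j\rangle=\min(v_i,v_j)$. The minimum of these functions at $G$ has survival function $S_w$. Two orthoschemes with the same word differ by an orthogonal change of variable, because their slopes have the same Gram matrix.

We use two classical results: the Euler characteristic (Barvinok, 2002, Sec. I.7) and the Gaussian Poincaré inequality (Chen, 1982).

**Fact 3.1.** *If $C_1,\dots,C_J\subset\mathbb R^d$ are compact convex sets and $\sum_j n_j1_{C_j}=0$, then $\sum_j n_j1\{C_j\ne\emptyset\}=0$.*

**Fact 3.2.** *If $\phi$ is Lipschitz, then $\operatorname{Var}\phi(G)\le\mathbb E|\nabla\phi(G)|^2$, with equality only if $\phi$ is affine.*

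## 4. Main results

We start from the forward result of Westerhout et al. (2024, Thm. 5.3).

**Fact 4.1.** *Under A1, let $F$ be the Gaussian limit of $\sqrt n(\hat f_n-f)$. Then*

$$T_n\rightsquigarrow\lim_{\epsilon\searrow0}\inf_{\mathcal S_1^\epsilon}F-\lim_{\epsilon\searrow0}\inf_{\mathcal S_0^\epsilon}F.$$

Under A2, this limit has the law of $\phi(G)$, where

$$\phi=\phi_{K_1}-\phi_{K_0};\tag{3}$$

see Lemma 5.1. We solve the inverse problem for all PA functions, beginning with a normal form.

**Theorem 4.2.** *For every PA function $\phi$, there is a unique finitely supported family of integers $(n_w)$, indexed by non-empty words, such that*

$$\mathbb P(\phi(G)>t)=\sum_w n_wS_w(t)\qquad\text{for all }t\in\mathbb R.$$

For example,

$$\mathbb P(\min(G_1,G_2)>t)=2\,\mathbb P\big(B(\tfrac12)>t,\ B(1)>t\big)-\mathbb P\big(B(\tfrac12)>t\big).$$

The proof computes the normal form by finitely many arithmetic operations and comparisons on means and covariances. When these are rational, equality of two limit laws can therefore be decided exactly.

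Our main theorem says that there are no accidental coincidences.

**Theorem 4.3.** *For PA functions $\phi,\tilde\phi$ on $\mathbb R^d$, the following are equivalent.*

1. *$\phi(G)$ and $\tilde\phi(G)$ have the same law.*
2. *$\phi$ and $\tilde\phi$ are scissors congruent.*
3. *$(\phi(G),|\nabla\phi(G)|,|G|)$ and $(\tilde\phi(G),|\nabla\tilde\phi(G)|,|G|)$ have the same law.*

**Example 4.4.** Let $U$ exchange $g_1$ and $g_2$, and let

$$\phi=\min(g_1-g_3,\ g_1+g_3,\ g_2),\qquad\tilde\phi=\min(g_1-g_3,\ g_2+g_3,\ g_1,\ g_2),$$

$$\gamma=\min(g_1+g_3,\ g_1,\ g_2).$$

If $g_3\ge0$, then $\phi=\tilde\phi$ and $\gamma\circ U=\gamma$. If $g_3<0$, then $\phi=\gamma$ and $\gamma\circ U=\tilde\phi$. Thus (2) holds, and a triangle of minimizers has the same limit law as a parallelogram.

Theorem 4.3 has a vector form, in which $D\Phi$ denotes the Jacobian matrix.

**Corollary 4.5.** *Let $\Phi,\tilde\Phi:\mathbb R^d\to\mathbb R^k$ be PA. If $\Phi(G)$ and $\tilde\Phi(G)$ have the same law, then so do*

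$$\big(\Phi(G),\,D\Phi(G)D\Phi(G)^\top\big)\quad\text{and}\quad\big(\tilde\Phi(G),\,D\tilde\Phi(G)D\tilde\Phi(G)^\top\big).$$

**Corollary 4.6.** *If $\Phi$ is PA and $\Phi(G)$ is normal, then $\Phi$ is affine.*

In particular, a finite ReLU network that maps $G$ to a Gaussian vector computes an affine map. Continuity matters here, as $G_1\operatorname{sign}(G_2)$ shows.

For a single MER, the criterion can be stated in terms of the minimizer polytope.

**Corollary 4.7.** *Let $K,\tilde K\subset\mathbb R^d$ be polytopes. Then $\phi_K(G)$ and $\phi_{\tilde K}(G)$ have the same law if and only if there are polytopes $P_j$ and orthogonal matrices $U_j$ with*

$$1_K+\sum_{j=1}^N1_{U_jP_j}=1_{\tilde K}+\sum_{j=1}^N1_{P_j}\quad\text{everywhere}.\tag{4}$$

*In that case, $K$ and $\tilde K$ have the same intrinsic volumes and the same dimension.*

## 5. Statistical inference

The gradient in Theorem 4.3 has a statistical meaning: its norm is the limit of the plug-in standard error.

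**Lemma 5.1.** *Under A1 and A2, $(T_n,\hat\sigma_n)\rightsquigarrow(\phi(G),|\nabla\phi(G)|)$, with $\phi$ as in (3).*

**Theorem 5.2.** *Consider problems that satisfy A1 and A2.*

1. *If $T_n$ has the same limit law in two problems, then so does $(T_n,\hat\sigma_n)$. If the limit law of $T_n$ has no atom at zero, the same holds for $T_n/\hat\sigma_n$.*
2. *The limit law of $T_n$ is normal, possibly degenerate, if and only if $K_1$ is a translate of $K_0$.*

Thus, when there is no atom at zero, the limit law before Studentization fixes the asymptotic size of Vuong's test. It likewise fixes the asymptotic coverage of the normal interval for $\psi^*$. For nested models, $K_0\subseteq K_1$, so the limit is normal only when it is identically zero.

**Remark 5.3.** For binary classification with the zero-one loss, the squared difference of two losses indicates that the classifiers disagree. The null law of the difference of training errors therefore determines the limit law of the disagreement rate between the two fitted classifiers.

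## 6. Incremental samples

Example 4.4 shows that one sample size does not determine the minimizer polytope. We now follow a single model, with polytope $K$ and MER $\hat\psi_n$, as data are added. Fix $0<c_1<\dots<c_k$. Expansion (8) in Appendix A.6 and the multivariate central limit theorem give

$$\Big(c_j\sqrt n\,(\hat\psi_{\lfloor c_jn\rfloor}-\psi^*)\Big)_{j\le k}\rightsquigarrow\big(\phi_K(W(c_j))\big)_{j\le k}.\tag{5}$$

**Theorem 6.1.**

1. *Let $K,\tilde K$ be polytopes with at most $m$ vertices. If their limit laws in (5) agree for one choice of $c_1<\dots<c_m$, then $K$ and $\tilde K$ are congruent.*
2. *For every $N\ge3$, there are non-congruent polytopes with $6N$ vertices whose limit laws in (5) agree for every $k<N$ and every choice of $c_1<\dots<c_k$.*

For $m\ge18$, the number of sample sizes needed to identify all polytopes with at most $m$ vertices therefore lies between $\lfloor m/6\rfloor$ and $m$.

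## 7. Connected minimizers

Assumption A2 cannot be removed. The first two parts of the next result rest on identities of Shepp (1964) and Pitman (1975). The third uses inequivalent Clifford systems, as in the construction of isoparametric hypersurfaces by Ferus et al. (1981).

**Proposition 7.1.** *The following problems satisfy A1.*

1. *There are planar convex bodies $K_0,K_1$, not translates of each other, for which problem (1) has $T_n\rightsquigarrow\mathrm N(0,1)$, while $\hat\sigma_n$ has a non-constant limit.*
2. *For threshold classifiers with pure-noise labels, the minimizing losses span an infinite-dimensional space. Yet the MER has the same limit law as in problem (1) for a three-dimensional ball of radius $1/2$.*
3. *There are non-congruent convex bodies $K_+,K_-\subset\mathbb R^8$ for which problem (1) has the same limit law in (5), for every $k$ and all $c_1<\dots<c_k$.*

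## 8. Conclusion

With finitely many minimizers, the limit law of an MER, or of a difference of MERs, records exactly a scissors congruence class. This class determines the limit of the standard error and, for a single MER, the intrinsic volumes of the minimizer polytope. It does not determine the number of minimizers.

These are statements about exact laws, and they are not stable uniformly in the number of minimizers. Polygons that approximate the bodies of Proposition 7.1(1) give nearly normal null laws with far from constant standard errors. We leave open quantitative stability for a fixed number of minimizers, and the best constant in Theorem 6.1.

## A. Proofs

### A.1. Theorem 4.2

For an affine function $\ell$, let $H_\ell(g,t)=1\{\ell(g)>t\}$. For a finite set $L$ of affine functions, let $H_L=\prod_{\ell\in L}H_\ell$.

Existence of the normal form follows by evaluating Lemma A.1 at $G$ and taking expectations. Uniqueness is Lemma A.2.

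**Lemma A.1.** *If $\phi$ is PA, then $1\{\phi(g)>t\}$ equals, for all $(g,t)$, a finite integer combination of functions $H_\Delta(g,t)$ with $\Delta$ an orthoscheme. If the affine functions defining $\phi$ are linear, so are the members of each $\Delta$.*

*Proof.* Let $I,J$ be non-empty finite sets of affine functions. Suppose that some convex combination of $I$ is everywhere at least some convex combination of $J$. Then the members of $J$ cannot all exceed $t$ while those of $I$ are all at most $t$. Hence

$$H_J\prod_{\ell\in I}(H_\ell-1)=0.\tag{6}$$

*Step 1: reduction to minima.* Write

$$\phi=\min_{\ell\in A}\ell-\min_{\ell'\in A'}\ell'=\max_{\ell'\in A'}\min_{\ell\in A}(\ell-\ell').$$

Then $1\{\phi>t\}=1-\prod_{\ell'\in A'}(1-H_{A-\ell'})$. This is an integer combination of functions $H_L$ with $L\ne\emptyset$.

*Step 2: reduction to affinely independent slopes.* Suppose that the slopes of the members of $L$, listed with repetitions, are affinely dependent. Then there are disjoint non-empty $I,J\subset L$ that have convex combinations with equal slopes. These combinations differ by a constant, so (6) holds after exchanging $I$ and $J$ if necessary.

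Multiply (6) by $H_{L\setminus(I\cup J)}$ and expand. This expresses $H_L$ as an integer combination of functions $H_M$ with $J\subseteq M\subsetneq L$. By iteration, we may assume that the slopes are affinely independent.

*Step 3: reduction to orthoschemes.* For such $L$, we show by induction on its cardinality that $H_L$ is an integer combination of functions $H_\Delta$, with $\Delta$ an orthoscheme in the affine hull $\operatorname{aff}L$. A singleton is already an orthoscheme.

The slope map $\ell\mapsto a_\ell$ is injective on $\operatorname{aff}L$. Let $p\in\operatorname{aff}L$ have the shortest slope. By orthogonal projection,

$$\langle a_p,a_\ell\rangle=|a_p|^2<|a_\ell|^2\qquad\text{for all }\ell\in\operatorname{aff}L\setminus\{p\}.$$

Thus $\Delta\cup\{p\}$ is an orthoscheme whenever $\Delta\subset\operatorname{aff}L$ is one.

Write $p=\sum_{\ell\in L}\lambda_\ell\ell$ with $\sum_\ell\lambda_\ell=1$. Put $I=\{\ell:\lambda_\ell>0\}$, which is non-empty, and $J=\{\ell:\lambda_\ell<0\}$. A convex combination of $I$ equals a convex combination of $J\cup\{p\}$. Applying (6) in both directions gives

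$$H_pH_J\prod_{\ell\in I}(H_\ell-1)=0,\qquad(H_p-1)H_I\prod_{\ell\in J}(H_\ell-1)=0.$$

Expand both products, treating $H_p$ as a separate symbol, and subtract the second from the first. The term $H_pH_IH_J$ cancels, and $H_IH_J$ has coefficient one. Every other term is a multiple of $H_pH_M$ with $M\subsetneq I\cup J$, or of $H_M$ with $I\subseteq M\subsetneq I\cup J$.

Now multiply by $H_{L\setminus(I\cup J)}$. This expresses $H_L$ as an integer combination of $H_p$ and of functions $H_M$ and $H_pH_M$ with $\emptyset\ne M\subsetneq L$. Apply the induction hypothesis to each $H_M$, and use $H_pH_\Delta=H_{\Delta\cup\{p\}}$.

All three steps preserve linearity, which proves the last assertion. □

**Lemma A.2.** *The functions $S_w$, over all words including the empty word, are linearly independent.*

*Proof.* Suppose that there is a non-trivial relation $\sum_w c_wS_w=0$, written with distinct words and non-zero coefficients. Choose one whose longest word is as short as possible. Letting $t\to\infty$ shows that the empty word does not occur.

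Let $v$ be the smallest time in any word of the relation, and let $w-v$ denote $w$ with $v$ subtracted from all its times. By independence of Brownian increments, the law with survival function $S_w$ is the convolution of $\mathrm N(0,v)$ with the law with survival function $S_{w-v}$. The normal characteristic function has no zeros, so $\sum_w c_wS_{w-v}=0$. We may therefore assume that $v=0$.

If $u$ is empty or has a positive first time, then $S_u$ is real analytic on $\mathbb R$. Indeed, it is either constant or the convolution of a bounded function with a normal density. Every other word consists of a letter $(b,0)$ followed by such a word $u$, and satisfies

$$S_{(b,0)u}(t)=1\{t<b\}\,S_u(t).$$

The relation therefore takes the form

$$A(t)+\sum_b1\{t<b\}R_b(t)=0,\qquad R_b=\sum_u c_{(b,0)u}S_u.$$

Here $A$ and all the $R_b$ are real analytic, and $b$ ranges over a non-empty finite set with largest element $b^*$.

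For $t>b^*$, we get $A(t)=0$, so $A$ vanishes identically. For $t$ just below $b^*$, we then get $R_{b^*}(t)=0$, so $R_{b^*}$ vanishes identically. This is a non-trivial relation whose longest word is shorter, a contradiction. □

### A.2. Theorem 4.3

*1 implies 2.* By Lemma A.1,

$$1\{\phi(g)>t\}-1\{\tilde\phi(g)>t\}=\sum_\Delta n_\Delta H_\Delta(g,t)$$

for finitely many orthoschemes $\Delta$ and integers $n_\Delta$. At $g=G$, the left side has expectation zero for every $t$. By Lemma A.2, the coefficients of the orthoschemes with any given word sum to zero.

We can thus pair the positive and negative terms, counted with multiplicity, so that paired orthoschemes have the same word. The members of each pair differ by an orthogonal change of variable. Let $\gamma_j$ be the minimum of the $j$th positive orthoscheme. For suitable orthogonal $U_j$, we obtain

$$1\{\phi(g)>t\}+\sum_j1\{\gamma_j(U_jg)>t\}=1\{\tilde\phi(g)>t\}+\sum_j1\{\gamma_j(g)>t\}.\tag{7}$$

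Since (7) holds for all $t$, the multisets in (2) agree.

*2 implies 3.* There is a finite set $\mathcal L$ of affine functions such that, at every point, each function in (2) agrees with a member of $\mathcal L$. Discard the closed null set on which two distinct members of $\mathcal L$ agree. Near any remaining point, each function in (2) coincides, by continuity, with the unique member of $\mathcal L$ that has its value at that point. Hence (2) holds almost everywhere for the pairs formed by value and gradient.

For bounded measurable $q$, put

$$Q(\gamma)=\mathbb E\,q\big(\gamma(G),|\nabla\gamma(G)|,|G|\big).$$

We have shown that $Q(\phi)+\sum_jQ(\gamma_j\circ U_j)=Q(\tilde\phi)+\sum_jQ(\gamma_j)$. Orthogonal invariance of $G$ gives $Q(\gamma_j\circ U_j)=Q(\gamma_j)$. Hence $Q(\phi)=Q(\tilde\phi)$.

That 3 implies 1 is immediate. □

### A.3. Corollary 4.5

Let $C=D\Phi(G)D\Phi(G)^\top$, and define $\tilde C$ likewise. Both take values in a finite set $\mathcal C$ of symmetric matrices. For almost every $s\in\mathbb R^k$, the map $M\mapsto s^\top Ms$ is injective on $\mathcal C$.

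Fix such an $s$. The PA functions $s^\top\Phi$ and $s^\top\tilde\Phi$ have the same law at $G$. Their squared gradient norms are $s^\top Cs$ and $s^\top\tilde Cs$. Theorem 4.3 therefore gives, for each $M\in\mathcal C$,

$$\mathbb E\big[e^{is^\top\Phi(G)}1\{C=M\}\big]=\mathbb E\big[e^{is^\top\tilde\Phi(G)}1\{\tilde C=M\}\big].$$

By continuity, this holds for all $s$. Uniqueness of Fourier transforms completes the proof. □

### A.4. Corollary 4.6

Let $\phi$ be a coordinate of $\Phi$, with $\phi(G)\sim\mathrm N(\mu,\sigma^2)$. Apply Theorem 4.3 with $\tilde\phi(g)=\mu+\sigma g_1$. It gives $|\nabla\phi(G)|=\sigma$ almost surely. Equality then holds in Fact 3.2, so $\phi$ is affine. □

### A.5. Corollary 4.7

Assume (4). Multiply it by the indicator of $\{a:\langle a,g\rangle\le t\}$ and apply Fact 3.1. This replaces each $1_P$ by $1\{\phi_P(g)\le t\}$. Taking expectations at $g=G$ and cancelling congruent terms shows that the two laws agree.

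Conversely, assume that the laws agree. By the last assertion of Lemma A.1 and the construction of (7), identity (2) holds with $\gamma_j=\phi_{P_j}$ for some polytopes $P_j$. Note that $\gamma_j\circ U_j=\phi_{U_j^\top P_j}$.

Fix $x\in\mathbb R^d$ and $\rho\ge0$. For a polytope $P$, put

$$C(P)=\{g:\phi_P(g)\ge\langle x,g\rangle+\rho|g|+1\}.$$

This set is closed and convex. By separation, it is non-empty exactly when $\operatorname{dist}(x,P)>\rho$.

Identity (2) gives a linear relation among the indicators of these sets, with $N+1$ terms on each side. Intersect all the sets with a closed ball that meets each non-empty one, apply Fact 3.1, and subtract both sides from $N+1$. Writing $P^\rho$ for the closed $\rho$-neighborhood of $P$, we obtain

$$1_{K^\rho}(x)+\sum_j1_{U_j^\top P_j^\rho}(x)=1_{\tilde K^\rho}(x)+\sum_j1_{P_j^\rho}(x).$$

The case $\rho=0$ is (4), with $U_j^\top$ in place of $U_j$.

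Integration over $x$ shows that $K^\rho$ and $\tilde K^\rho$ have equal volume for all $\rho$. By Steiner's formula, the intrinsic volumes of $K$ and $\tilde K$ agree. So do their dimensions, since the dimension is the largest index of a non-zero intrinsic volume. □

### A.6. Lemma 5.1 and Theorem 5.2

Remove duplicates from each $\mathcal M_r$, so that its members have distinct losses in $\mathcal L^2$. These losses have equal means, so their vectors $a_y$ are distinct. Put $F_n=\sqrt n(\hat f_n-f)$.

By A1, $f(\hat x_{r,n})\to\psi^*$ in outer probability. By A2, there are $y_{r,n}\in\mathcal M_r$ whose losses are at $\mathcal L^2$ distance $o_{\mathbb P^*}(1)$ from those of $\hat x_{r,n}$. Asymptotic equicontinuity gives $F_n(\hat x_{r,n})=F_n(y_{r,n})+o_{\mathbb P^*}(1)$. Since $f(\hat x_{r,n})\ge\psi^*$,

$$F_n(y_{r,n})+o_{\mathbb P^*}(1)\le\sqrt n(\hat\psi_{r,n}-\psi^*)\le\min_{\mathcal M_r}F_n.$$

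Therefore

$$\sqrt n(\hat\psi_{r,n}-\psi^*)=\min_{\mathcal M_r}F_n+o_{\mathbb P^*}(1).\tag{8}$$

The vector $(F_n(y))_y$ converges weakly to $(\langle a_y,G\rangle)_y$, which almost surely has no ties within either $\mathcal M_r$. Hence $y_{r,n}$ minimizes $F_n$ on $\mathcal M_r$ with inner probability tending to one.

Sums and products of uniformly bounded Donsker classes are Donsker (van der Vaart & Wellner, 2023, Sec. 2.10). Sample variances of loss differences therefore converge uniformly, and

$$\hat\sigma_n=|a_{y_{1,n}}-a_{y_{0,n}}|+o_{\mathbb P^*}(1).$$

Almost everywhere, $\nabla\phi_{K_r}(g)$ is the vector $a_y$, $y\in\mathcal M_r$, that minimizes $\langle a_y,g\rangle$. The continuous mapping theorem now proves Lemma 5.1.

The first claim of Theorem 5.2(1) follows from the lemma and Theorem 4.3. For the ratio, note that $\phi(g)=\langle\nabla\phi(g),g\rangle$ almost everywhere. If $\phi(G)$ has no atom at zero, then $|\nabla\phi(G)|>0$ almost surely, and continuous mapping applies.

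For part 2, Corollary 4.6 shows that $\phi(G)$ is normal exactly when $\phi(g)=\langle a,g\rangle$ for some $a$. This says that $\phi_{K_1}=\phi_{K_0+a}$, which is equivalent to $K_1=K_0+a$. □

### A.7. Theorem 6.1

*Part 1.* Put $c_0=0$ and write $W(c_j)=\sum_{i\le j}\sqrt{c_i-c_{i-1}}\,G^{(i)}$, with independent standard normal vectors $G^{(i)}$. The limit in (5) is a PA map $\Phi$ of $(G^{(1)},\dots,G^{(m)})$. Let $V_j$ be the vertex of $K$ that minimizes $\langle\cdot,W(c_j)\rangle$. Almost surely,

$$(D\Phi\,D\Phi^\top)_{ij}=\min(c_i,c_j)\,\langle V_i,V_j\rangle.$$

By Corollary 4.5, the Gram matrix of $(V_1,\dots,V_m)$ has the same law for $K$ and $\tilde K$.

Each vertex is the unique minimizer on a non-empty open set, and $(W(c_j))_j$ has a positive density. Every $m$-tuple of vertices thus has positive probability. Consequently, $K$ and $\tilde K$ have the same set of Gram matrices of $m$-tuples of vertices.

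Take a tuple that lists all vertices of $K$. A tuple of vertices of $\tilde K$ has the same Gram matrix, so some orthogonal $U$ maps the vertices of $K$ injectively into those of $\tilde K$. By symmetry, the two vertex sets have equal size. Hence $UK=\tilde K$.

*Part 2.* We encode the fact that small subgraphs do not distinguish one long cycle from two shorter ones (cf. Spinoza & West, 2019).

Let $d=2N$, and index coordinates by $\mathbb Z_N\times\{0,1\}$. Let $\Gamma$ be either double cover of the $N$-cycle on this vertex set, so that $\Gamma$ is one $2N$-cycle or two $N$-cycles. Let $Q$ be the unit ball of the $\ell^1$ norm. For an edge $e$ of $\Gamma$, let $y_e$ have coordinates $-1/(d-2)$ at the ends of $e$ and $1/(d-2)$ elsewhere. Put

$$K_\Gamma=\operatorname{conv}\big(Q\cup\{y_e:e\text{ an edge of }\Gamma\}\big).$$

For $e\ne e'$, the vectors $y_e$ and $y_{e'}$ have opposite signs in at least two coordinates. Their midpoint therefore lies in $Q$. When $\phi_Q(g)>t$, it follows that at most one edge has $\langle y_e,g\rangle\le t$. Thus

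$$1\{\phi_{K_\Gamma}(g)>t\}=1\{\phi_Q(g)>t\}\Big(1-\sum_e1\{\langle y_e,g\rangle\le t\}\Big).$$

Evaluate this identity at $(W(c_j),t_j)$, multiply over $j\le k$, and take expectations. The joint survival function of the limit in (5) becomes

$$\sum_{J\subseteq\{1,\dots,k\}}(-1)^{\#J}\sum_{(e_j)_{j\in J}}\mathbb P\Big(\phi_Q(W(c_j))>t_j\ \forall j\le k,\ \ \langle y_{e_j},W(c_j)\rangle\le t_j\ \forall j\in J\Big).$$

Group the tuples $(e_j)_{j\in J}$ by their projections to the $N$-cycle. Since $k<N$, each projected tuple misses an edge. Delete the two lifts of that edge. Both covers then become trivial covers of a path, so a permutation of coordinates that preserves fibers identifies them.

This permutation matches the tuples with the given projection in the two covers. It also preserves $Q$ and the law of $W$, so matched tuples have equal probabilities. The two joint survival functions therefore agree.

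It remains to check that the polytopes are not congruent. The functional $\langle(d-2)y_e,\cdot\rangle$ exceeds one at $y_e$, and is at most one on $Q$ and at every other $y_{e'}$. Hence each $y_e$ is a vertex. Its norm is $\sqrt d/(d-2)<1$, so the $4N$ vertices of $Q$ remain vertices. There are thus $6N$ vertices, and the $y_e$ are exactly those of norm less than one. Finally,

$$\langle y_e,y_{e'}\rangle=\frac{d-2\,\#(e\triangle e')}{(d-2)^2}$$

determines whether $e$ and $e'$ share an endpoint. A congruence would give an isomorphism between the line graphs of the two covers. One is connected and the other is not, so no congruence exists. □

### A.8. Proposition 7.1

In problem (1), every hypothesis has risk zero, and the MER over a convex body $K$ is $\phi_K(n^{-1}\sum_iZ_i)$. So A1 holds, and (5) follows from the central limit theorem. If $K=-K$, then $-\phi_K$ is the support function of $K$.

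*Part 1.* In polar coordinates $(\rho,\theta)$, let $K_1$ and $K_0$ have support functions $4\rho$ and $\rho h(\theta)$, where $h(\theta)=4+\sin2\theta$. Since $h+h''=4-3\sin2\theta>0$, both are symmetric strictly convex bodies. Only $K_1$ is a disc.

Here $\phi=\rho\sin2\theta$. The angle $\Theta$ of $G$ is uniform and independent of $|G|$, and so is $2\Theta$ modulo $2\pi$. Hence $\phi(G)$ is standard normal.

By strict convexity, the minimizers of $\langle\cdot,g\rangle$ are unique and continuous in $g\ne0$. The sample covariance of the $Z_i$ tends to the identity. Therefore

$$\hat\sigma_n^2\rightsquigarrow|\nabla\phi(G)|^2=1+3\cos^2(2\Theta).$$

*Part 2.* Let the feature be uniform on $[0,1]$ and the label an independent fair sign. For $x\in[0,1]$, predict $+1$ when the feature is at most $x$, and $-1$ otherwise. Use the zero-one loss. Every $x$ has risk $1/2$, and the limit process is $F(x)=B(1)/2-B(x)$.

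Pitman's theorem states that $2\max_{[0,1]}B-B(1)$ has the law of the norm of a standard normal vector in $\mathbb R^3$. Hence $\min F$ has the law of $-|G|/2$ with $d=3$. This is $\phi_K(G)$ for the centered ball $K$ of radius $1/2$.

*Part 3.* Identify $\mathbb R^8$ with pairs of quaternions. Let $P_1(u,v)=(u,-v)$, and let $P_2,\dots,P_5$ be the maps $(u,v)\mapsto(qv,\bar qu)$ for $q=1,\mathbf i,\mathbf j,\mathbf k$. These matrices are symmetric and traceless, and

$$P_iP_j+P_jP_i=2\delta_{ij}I,\qquad P_1P_2P_3P_4P_5=-I.$$

The Hopf map $\pi(x)=(\langle P_ix,x\rangle)_{i\le5}$ satisfies $|\pi(x)|=|x|^2$.

Let $\eta$ be smooth, zero on $[-1,0.9]$ and strictly increasing on $[0.9,1]$, with $\eta(1)=1$. Define $h_\pm(0)=0$ and

$$h_\pm(x)=|x|\Big(1+\epsilon\sum_{i=1}^5 i\,\eta\big(\pm\pi_i(x)/|x|^2\big)\Big).$$

The Hessian of $|x|$ is positive definite on $x^\perp$, and the Hessian of a function homogeneous of degree one annihilates $x$. For small $\epsilon>0$, the functions $h_\pm$ are therefore convex. They are the support functions of symmetric convex bodies $K_\pm$.

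We first show that the laws agree. Put $Y=\pi(W)$. Itô's formula gives $dY_i=2\langle P_iW,dW\rangle$, and $\langle P_iW,P_jW\rangle=|Y|\delta_{ij}$. By Lévy's characterization,

$$dY=2|Y|^{1/2}\,d\beta$$

for a Brownian motion $\beta$ in $\mathbb R^5$. The process $-Y$ solves the same equation, driven by $-\beta$.

Fix $c>0$. The matrix $\sum_i\lambda_iP_i$ has eigenvalues $\pm|\lambda|$, each of multiplicity four. So the characteristic function of $Y(c)$ is radial, and $Y(c)$ and $-Y(c)$ have the same law. The coefficient of the equation is locally Lipschitz away from zero, and $Y$ does not vanish at positive times. By uniqueness in law, $Y$ and $-Y$ have the same law on $[c,\infty)$.

The processes $h_+(W)$ and $h_-(W)$ are the same function of $Y$ and $-Y$, respectively. Taking $c=c_1$ shows that the laws in (5) agree.

Finally, we show that the bodies are not congruent. On the unit sphere, the five terms in the definition of $h_\pm$ have disjoint supports. The local maxima of a Rayleigh quotient are its top eigenvectors. Hence the local maxima of $h_\pm$ on the sphere with value $1+\epsilon i$ are exactly the unit vectors in $\ker(P_i\mp I)$.

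If $UK_+=K_-$ with $U$ orthogonal, then $U$ must map $\ker(P_i-I)$ onto $\ker(P_i+I)$. Thus $UP_iU^\top=-P_i$ for each $i$. Multiplying these five identities gives $-I=I$, a contradiction. □
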